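# Linking Model Accuracy to Causal Interpretation: A Square-Root Law for False Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A model intervention effect (MIE) is the change in a prediction when one feature is switched and the others are held fixed. When some variables are unobserved, features that do not cause the outcome can have non-zero MIEs. We ask how much attribution all these features can receive together. For the Bayes model, with bounded degrees among the features and $l$ unobserved binary variables, the total is $O(l)$, whatever the number of features. If every feature has some noise of its own, the total drops to $O(\sqrt l)$, and for large $l$ to $O(\varepsilon\sqrt{l\log(1/\varepsilon)})$, where $\varepsilon$ is the error of the model. Averaging removes $l$ altogether: under the same noise condition, the average MIEs of any model lie within Euclidean distance $O(\varepsilon\sqrt{\log(2/\varepsilon)})$ of the true direct effects. Three constructions attain these bounds up to constant factors.

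## 1 Introduction

People who act on a model's predictions often read its feature attributions as statements about causes. A common attribution switches one feature from 0 to 1, keeps the rest fixed, and records the change in the prediction. Cheng et al. [1] call this change the model intervention effect (MIE), and its mean the AMIE.

They study which features have non-zero AMIEs when some variables are unobserved. Besides direct causes, these include *activators*, which act on the outcome through an unobserved variable, and *proxies*, which are effects of an unobserved cause. There are also *false linkages*, created by conditioning on colliders. In their experiments, agreement with the true causes declines as more variables are hidden. They also advise against explaining inaccurate models.

This raises a question about magnitudes. One unobserved variable can give a non-zero MIE to any number of features. **How much attribution can be false in total, and does an accurate model have less of it?**

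Existing sensitivity analyses bound the bias of one effect at a time, or treat many effects in linear or factor models (see Appendix C). Our bounds cover all features at once, assume no functional form, and do not depend on the number of features. The contributions are as follows.

1. We show that the total attribution of non-causes grows at most linearly in the number of unobserved variables, and only as its square root when the features have their own noise.
2. We show that, under this noise condition, accuracy bounds the distance between AMIEs and causal effects, for any model and any unobserved variables.
3. We construct systems that attain the bounds, including their dependence on the error, the noise level and the graph.

## 2 Preliminaries and problem definition

The features $\mathbf X=(X_1,\dots,X_m)$ and the outcome $Y$ are binary. Together with unobserved variables $\mathbf U$, they form a causal DAG in which each variable is a function of its parents and an independent noise term. As in [1], no feature is a descendant of $Y$. Faithfulness is not needed. Features are numbered in a causal order, $\mathbf X_{-i}$ omits $X_i$, and $\mathbf X^{\oplus i}$ has $X_i$ flipped. Logarithms are natural.

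Let $W$ collect the noise terms of $\mathbf U$ and $Y$. Setting the features to $\mathbf x$ when $W=w$ produces values $\mathbf u(\mathbf x,w)$ and $y(\mathbf x,w)$. In particular, $Y=y(\mathbf X,W)$.

A feature is an *effective parent* of a variable if it reaches that variable by a directed path whose intermediate nodes, if any, are unobserved. The effective parents of $Y$ are its direct causes and activators. We call all other features *non-causes*, and write $N$ for their index set. For $i\in N$, $y(\mathbf x,w)$ does not depend on $x_i$.

Let $\mathrm{pa}(j)$ index the effective parents of $X_j$, and call $F_j=\{j\}\cup\mathrm{pa}(j)$ a *family*. Three numbers describe the graph:

- $k$ is the largest size of a family.
- $\chi$ is the least number of colours for the features such that no family repeats a colour.
- $K$ is the number of joint values of the unobserved parents of features. With $l$ unobserved binary variables, $K\le2^l$.

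If each feature is an effective parent of at most $\Delta$ features, then $k\le\chi\le1+(\Delta+1)(k-1)$. An unobserved variable may have any number of children.

**Definition 1 (Model and causal effects).** For a model $f:\{0,1\}^m\to[0,1]$, let
$$\mathrm{MIE}_i=f(1,\mathbf X_{-i})-f(0,\mathbf X_{-i}),\qquad \mathrm{AMIE}_i=\mathbb E[\mathrm{MIE}_i].$$
The average effect of the same switch in the real system is
$$\tau_i=\mathbb E[y(1,\mathbf X_{-i},W)-y(0,\mathbf X_{-i},W)],$$
which is zero for $i\in N$. The *error* of the model is $\varepsilon=\mathbb E|Y-f(\mathbf X)|$. For a 0/1 classifier, this is the misclassification rate.

**Definition 2 (Total false attribution).** Let $T=\sum_{i\in N}L_i$, where
$$L_i=\mathbb E\big[\operatorname{Var}(X_i\mid\mathbf X_{-i})\,\mathrm{MIE}_i^2\big]=\mathbb E\operatorname{Var}(f(\mathbf X)\mid\mathbf X_{-i}).$$

The weight discounts switches that the data rarely contain. It is observable, and $\mathrm{AMIE}_i^2\le L_i\,\mathbb E[1/\operatorname{Var}(X_i\mid\mathbf X_{-i})]$ whenever the last factor is finite. For the Bayes model, $L_i$ is the rise in squared loss when $X_i$ is dropped, a standard importance measure [2].

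## 3 Linking false attribution with unobserved variables and accuracy

The proofs are in Appendix B.

### 3.1 When there are few unobserved variables

We start from the computational compatibility assumption of [1].

**Assumption 1 (The Bayes model).** $f(\mathbf X)=P(Y=1\mid\mathbf X)$.

**Theorem 1 (A linear law).** Under Assumption 1,
$$T\le\frac k2\,I(W;\mathbf X)\le\frac k2\log K,$$
where $I$ denotes mutual information.

Each unobserved bit supplies a fixed amount of attribution, which all proxies and false linkages must share. Unobserved variables that affect only $Y$ do not enter $K$. If there are no others, then $T=0$.

Accuracy plays no part here. Section 4.1 gives an error-free model with $T=kl/4$.

### 3.2 When the features have their own noise

**Assumption 2 (Own noise).** For some $0<\delta\le1/4$ and every $i$, almost surely,
$$\delta\le P(X_i=1\mid\mathbf X_{-i},W)\le1-\delta.$$

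For instance, suppose each feature takes each value with probability at least $\delta_0$, whatever its parents. Flipping a feature changes at most $\Delta+1$ mechanisms, so the assumption holds with $\delta=\min\{1/4,\delta_0^{\Delta+1}\}$.

**Theorem 2 (A square-root law).** Under Assumptions 1 and 2, with $A=\log(2/\varepsilon)$,
$$T\le\chi\,\varepsilon\left(\sqrt{\frac{A\,(A+\log K)}{\delta}}+\frac{2A}{\delta}\right).$$

Here and below, a bound is read as zero when $\varepsilon=0$.

With $l$ unobserved binary variables, Theorems 1 and 2 give $T=O(\chi\min\{l,\sqrt{l/\delta}\})$ at every accuracy. Linear growth can therefore last only until $l$ is about $1/\delta$.

The case $\chi=1$ can be stated without causal language. Take a mixture of $K\ge2$ product distributions on $\{0,1\}^m$, with biases bounded away from 0 and 1. Then the posterior probability of any set of components has total influence $\sum_i\mathbb E[\mathrm{MIE}_i^2]=O(\sqrt{\log K})$, for every $m$.

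### 3.3 When the unobserved variables and the model are arbitrary

We now allow $K$ to be infinite.

**Theorem 3 (Linking accuracy with causal effects).** Suppose Assumption 2 holds, and let
$$\Gamma=\frac{\varepsilon}{\delta}\sqrt{\frac{2k\log(2/\varepsilon)}{\log(1/\delta)}}.$$

(a) Every model satisfies $\sum_{i=1}^m(\mathrm{AMIE}_i-\tau_i)^2\le\Gamma^2$.

(b) Under Assumption 1, also $\sum_{i\in N}\big(\mathbb E[\mathrm{MIE}_i^2]\big)^2\le\Gamma^2$.

By (a), at most $\Gamma^2/t^2$ AMIEs miss their causal effects by $t$ or more. For example, with $\varepsilon=0.01$, $\delta=0.1$ and $k=3$, at most three miss by $0.2$ or more, however many features there are. Part (b) shows that, for the Bayes model, the scarcity of large false linkages does not rely on signs cancelling in the average.

### 3.4 Summarising theoretical results and discussions

**Theorem 4 (The bounds are attained).** There are absolute constants $c,C>0$ such that, for every $k\ge1$, the following systems exist. In each, Assumption 1 holds, every feature is a non-cause, and both the family sizes and $\chi$ are at most $k$.

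(a) For $l\ge1$: a system with $K=2^l$, error zero and $T=kl/4$.

(b) For $0<\varepsilon,\delta\le1/4$ and $l\ge C\log(1/\varepsilon)/\delta$: a system satisfying Assumption 2, with $K\le2^l$, error at most $\varepsilon$, and
$$T\ge c\,k\,\varepsilon\sqrt{l\log(1/\varepsilon)/\delta}.$$

(c) For $0<\varepsilon\le\delta\le1/4$: a system satisfying Assumption 2, with $K=2$ and error $\varepsilon$, in which both sums in Theorem 3 are at least $c\,\Gamma^2$.

The bound in Theorem 2 increases with $\varepsilon\in(0,1/2]$. In the range of (b), it is $O(\chi\varepsilon\sqrt{l\log(1/\varepsilon)/\delta})$. This gives Table 1.

**Table 1.** Worst cases, up to absolute constants, in the ranges of Theorem 4.

| Unobserved variables | Own noise | Model | Quantity | Worst case |
|---|---|---|---|---|
| $l$ binary | not assumed | Bayes | $T$ | $kl$ |
| $l$ binary | $\delta$ | Bayes | $T$ | $\chi\varepsilon\sqrt{l\log(1/\varepsilon)/\delta}$ |
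| arbitrary | $\delta$ | any | $\lVert\mathrm{AMIE}-\tau\rVert_2$ | $(\varepsilon/\delta)\sqrt{k\log(1/\varepsilon)/\log(1/\delta)}$ |

A user does not need the causal graph. The error is estimated on test data, while bounds on $k,\chi,K$ and $\delta$ come from domain knowledge. Assumption 2 cannot be confirmed from the features alone: in Section 4.1 it fails although they are independent fair coins. It also excludes one-hot encodings. We do not know whether $\chi$ can be replaced by $k$ in Theorem 2.

## 4 Examples

The results concern worst cases, so we give exact constructions in place of simulations. They are the three systems of Theorem 4.

### 4.1 A perfect model that credits only non-causes

Let $U_1,\dots,U_l$ be independent fair coins, and let $Y$ be their parity. Give each $U_t$ a *group* of $k$ features: $k-1$ fair coins, and a proxy equal to the parity of these coins and $U_t$.

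The $kl$ features are independent fair coins, and $Y$ is their parity. Hence $\varepsilon=0$, every MIE is $\pm1$, and $T=kl/4$. This proves Theorem 4(a).

### 4.2 An unobserved codeword

Let $Y$ equal an unobserved fair coin $U_0$. If $U_0=1$, draw $V\in\{0,1\}^n$ uniformly from a fixed list of $M$ codewords. Otherwise draw $V$ uniformly from $\{0,1\}^n$.

Put $s=\lfloor1/(4\delta)\rfloor$ and $\eta=(1-2^{-1/s})/2$. Split each $V_j$ into $s$ unobserved bits, uniform subject to having parity $V_j$. Give each bit a group as in Section 4.1, and flip each proxy independently with probability $\eta$.

We will choose the list so that the posterior changes abruptly when the amount of noise crosses a threshold. At fixed $\varepsilon$, an instance lies at the threshold with probability of order $1/\sqrt n$, and then a constant fraction of the features matter. This produces the square root.

### 4.3 One unobserved cause with many proxies

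Let $Y$ equal an unobserved fair coin $U$. Let $B_1,\dots,B_n$ be copies of $U$, flipped independently with probability $\delta$. Let $B_{n+1}$ be another copy, with flip probability $\eta\in[\delta,1/2]$.

Let $k'$ be the largest odd number not exceeding $k$. Replace each $B_j$ by a block $z\in\{0,1\}^{k'}$ of features. The block is drawn from the strings with majority $B_j$, with probability proportional to $2^{-|z_1+\dots+z_{k'}-k'/2|}$. After $B_j$ is summed out, each block is a complete DAG whose only unobserved parent is $U$.

## 5 Conclusion

Unobserved variables can give non-zero model intervention effects to arbitrarily many non-causes, but the total is limited. It is at most linear in the number of unobserved variables, and follows a square-root law when features have their own noise. Under that condition, high accuracy guarantees that all but a few AMIEs are close to the causal effects.

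## Appendix A: Background

Given $W=w$, we have $\mathbf X=\mathbf x$ exactly when each feature's equation, evaluated at $(\mathbf x,\mathbf u(\mathbf x,w))$, returns $x_j$. The noise terms are independent, so
$$P(\mathbf x\mid w)=\prod_jP(x_j\mid\mathbf x_{\mathrm{pa}(j)},w).\tag{1}$$

Suppose $K$ is finite. Let $P_{\mathbf u}$ be the law of $\mathbf X$ when the unobserved parents of features are set to $\mathbf u$, and let $Q$ be the average of these $K$ laws. The same argument gives
$$P(\mathbf x\mid w)=P_{\mathbf u(\mathbf x,w)}(\mathbf x)\le K\,Q(\mathbf x).\tag{2}$$
Under Assumption 2, $P(\mathbf x\mid w)$ and $Q(\mathbf x)$ are positive for all $\mathbf x$.

**Change of measure.** For a random variable $0\le g\le1$ with $\mathbb Eg>0$, write $\mathbb E_g[\,\cdot\,]=\mathbb E[g\,\cdot\,]/\mathbb Eg$. For $Z>0$, Jensen's inequality gives
$$\mathbb E_g\log Z\le\log(\mathbb EZ/\mathbb Eg).\tag{3}$$

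**Kearns–Saul inequality [3, 4].** If $B$ is Bernoulli$(p)$, with $0<p<1$ and $p\ne1/2$, then for all real $t$,
$$\mathbb Ee^{t(B-p)}\le\exp\frac{(1-2p)\,t^2}{4\log((1-p)/p)}.$$

**Slud's inequality [5].** If $D$ is Binomial$(n,1/4)$ and $h\in[n/4,n]$ is an integer, then $P(D\ge h)\ge1-\Phi\big((h-n/4)/\sqrt{3n/16}\big)$, where $\Phi$ is the standard normal distribution function.

## Appendix B: Proofs

### Proof of Theorem 1

Let $I_j=I(W;X_j\mid\mathbf X_{<j})$, so that $\sum_jI_j=I(W;\mathbf X)$. If $i\notin F_j$, then (1) and the fact that conditioning reduces entropy give
$$I(W;X_j\mid\mathbf X_{<j}\setminus X_i)=H(X_j\mid\mathbf X_{<j}\setminus X_i)-H(X_j\mid\mathbf X_{\mathrm{pa}(j)},W)\ge I_j.$$
By the chain rule, $I(W;\mathbf X_{-i})\ge\sum_{j:\,i\notin F_j}I_j$. Therefore
$$I(W;X_i\mid\mathbf X_{-i})\le\sum_{j:\,i\in F_j}I_j.$$

For $i\in N$, the outcome is a function of $(\mathbf X_{-i},W)$. Pinsker's inequality and data processing give
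$$2L_i\le I(Y;X_i\mid\mathbf X_{-i})\le I(W;X_i\mid\mathbf X_{-i}).$$
Summing over $i\in N$ counts each $I_j$ at most $k$ times. Finally, $I(W;\mathbf X)\le\mathbb E\log\big(P(\mathbf X\mid W)/Q(\mathbf X)\big)\le\log K$ by (2). ∎

### Proof of Theorem 2

Let $J$ index the non-causes of one colour, and let $\mathbf X'$ be the remaining features. Then $Y$ is a function of $(\mathbf X',W)$. Each factor of (1) involves at most one member of $J$. Hence the features in $J$ are independent given $(\mathbf X',W)$, with conditional laws $p_i(\cdot)\ge\delta$.

For $i\in J$, let $q_i$ be the conditional law of $X_i$ under $Q$, given $\mathbf X'$ and the earlier features in $J$. Define
$$\rho_i=\frac{q_i(X_i)}{p_i(X_i)}\in(0,1/\delta],\qquad S=\sum_{i\in J}(\rho_i-1),\qquad Z=\prod_{i\in J}\rho_i^{-1}.$$
Let $g=(Y-f(\mathbf X))^2$. By Assumption 1, $\mathbb Eg=\mathbb E[f(1-f)]=\varepsilon/2$.

**Step 1: resampling a non-cause.** Obtain $\tilde{\mathbf X}$ by replacing $X_i$ with a fresh draw from $q_i$. The prediction $f(\tilde{\mathbf X})$ uses only $\mathbf X_{-i}$ and independent randomness. Therefore
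$$\mathbb E(Y-f(\tilde{\mathbf X}))^2\ge\mathbb E\big(Y-\mathbb E[Y\mid\mathbf X_{-i}]\big)^2=\mathbb Eg+L_i.$$
The law of $(\tilde{\mathbf X},W)$ has density $\rho_i$ with respect to that of $(\mathbf X,W)$, and $y(\tilde{\mathbf X},W)=Y$. So the left side equals $\mathbb E[\rho_ig]$. Summing gives
$$0\le\sum_{i\in J}L_i\le\mathbb E[Sg].\tag{4}$$
This settles the case $\varepsilon=0$. Otherwise put $\theta=\mathbb E_gS\ge0$.

**Step 2: two expectations.** Each $\rho_i$ has mean one given $\mathbf X'$, $W$ and the earlier features in $J$. Hence, for $a\in[0,1]$, the product
$$\Pi_a=\prod_{i\in J}\big(1+a(\rho_i-1)\big)$$
has mean one. Also, by (2),
$$Z=\frac{P(\mathbf X\mid W)}{Q(\mathbf X)}\cdot\frac{Q(\mathbf X')}{P(\mathbf X'\mid W)}\le K\,\frac{Q(\mathbf X')}{P(\mathbf X'\mid W)},$$
so $\mathbb EZ\le K$. With $A'=A+\log K$, inequality (3) gives
$$\mathbb E_g\log\Pi_a\le A,\qquad\mathbb E_g\log Z\le A'.\tag{5}$$

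**Step 3: a pointwise inequality.** For $z>-1$, let
$$\varphi(z)=z-\log(1+z)=z^2\int_0^1\frac{v\,dv}{1+vz}.$$
If $z\le1/\delta-1$ and $a,v\in[0,1]$, then $(1+vz)/(1+avz)\le1/\delta$. Hence $\varphi(az)\le(a^2/\delta)\varphi(z)$. Taking $z=\rho_i-1$ and summing over $J$,
$$aS-\log\Pi_a\le\frac{a^2}{\delta}(S+\log Z).$$

**Step 4: choosing $a$.** Apply $\mathbb E_g$ and (5) to get $a\theta\le A+(a^2/\delta)(\theta+A')$. The choice $a=\delta\theta/(2(\theta+A'))$ yields $\theta^2\le(4A/\delta)(\theta+A')$. Therefore
$$\theta\le\frac{4A}\delta+2\sqrt{\frac{AA'}\delta}.$$
By (4), $\sum_{i\in J}L_i\le\varepsilon\theta/2$. Summing over the $\chi$ colours completes the proof. ∎

### Proof of Theorem 3

Define
$$r_i=\frac{P(\mathbf X^{\oplus i}\mid W)}{P(\mathbf X\mid W)},\qquad\alpha_i=(2X_i-1)(1+r_i).$$
With $p=P(X_i=1\mid\mathbf X_{-i},W)$, we have
$$\alpha_i=\frac{X_i-p}{p(1-p)},\qquad r_i-1=(1-2p)\,\alpha_i.\tag{6}$$

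**Lemma.** Let $\xi$ be either $(\alpha_i)_{i\le m}$ or $(r_i-1)_{i\le m}$, and let $\sigma^2=1/(\delta^2\log(1/\delta))$. For all $t\in\mathbb R^m$,
$$\mathbb E\exp\Big(\sum_it_i\xi_i\Big)\le\exp\big(k\sigma^2\lVert t\rVert_2^2/2\big).$$

*Proof.* Condition on $W$ throughout. For each value of $X_i$, $e^{kt_i\xi_i}$ is a convex function of $r_i\in[\delta/(1-\delta),(1-\delta)/\delta]$. Its chord gives
$$Z_i=a_i(X_i)+b_i(X_i)\,r_i\ge e^{kt_i\xi_i},$$
with equality at both endpoints. Now
$$\mathbb E[Z_i\mid\mathbf X_{-i}]=p\,\big(a_i(1)+b_i(0)\big)+(1-p)\big(a_i(0)+b_i(1)\big).$$
This is affine in $p$, so it is largest at $p=\delta$ or $p=1-\delta$, where the chord is exact. By (6) and the Kearns–Saul inequality,
$$\mathbb E[Z_i\mid\mathbf X_{-i}]\le\mu_i:=\exp(k^2t_i^2\sigma^2/2).$$
Here we used $1-2\delta\le(1-\delta)^2$ and $2\log((1-\delta)/\delta)\ge\log(1/\delta)$, which holds for $\delta\le1/4$.

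Put $Z_{i,j}=\mu_i$ for $0\le j<i$, and $Z_{i,j}=\mathbb E[Z_i\mid\mathbf X_{\le j}]$ for $j\ge i$. For each $i$, this is a positive supermartingale in $j$. For $j\ge i$, summing over the later coordinates gives
$$\mathbb E[r_i\mid\mathbf X_{\le j}]=P(\mathbf X^{\oplus i}_{\le j})/P(\mathbf X_{\le j}).$$
By (1), this ratio is unchanged at a step $j>i$ with $i\notin F_j$. Hence $Z_{i,j}=Z_{i,j-1}$ whenever $i\notin F_j$.

So at most $k$ of the supermartingales move at each step. By Hölder's inequality,
$$\mathbb E\Big[\prod_{i\in F_j}Z_{i,j}^{1/k}\,\Big|\,\mathbf X_{<j}\Big]\le\prod_{i\in F_j}Z_{i,j-1}^{1/k}.$$
Thus $\prod_iZ_{i,j}^{1/k}$ is a supermartingale, and
$$\mathbb E\exp\Big(\sum_it_i\xi_i\Big)\le\mathbb E\prod_iZ_i^{1/k}\le\prod_i\mu_i^{1/k}.\qquad\square$$

By (6), $\mathbb E[\alpha_i\psi(\mathbf X,W)]=\mathbb E[\psi(1,\mathbf X_{-i},W)-\psi(0,\mathbf X_{-i},W)]$ for every bounded $\psi$. Therefore
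$$\mathrm{AMIE}_i-\tau_i=\mathbb E[\alpha_i(f-Y)].\tag{7}$$
For $i\in N$, we have $\mathbb E[r_i(Y-f)^2]=\mathbb E(Y-f(\mathbf X^{\oplus i}))^2$. Under Assumption 1, this equals $\mathbb E(Y-f)^2+\mathbb E[\mathrm{MIE}_i^2]$. Therefore
$$\mathbb E[\mathrm{MIE}_i^2]=\mathbb E[(r_i-1)(Y-f)^2].\tag{8}$$

Both right sides have the form $\mathbb E[\xi_i\psi]$ with $|\psi|\le g:=|Y-f|$, so we may assume $\varepsilon>0$. For a unit vector $v$, let $S=\sum_iv_i\xi_i$. By (3) and the lemma, for every $t>0$,
$$t\,\mathbb E_g|S|\le\log(2/\varepsilon)+k\sigma^2t^2/2.$$
Optimising over $t$ gives
$$\sum_iv_i\,\mathbb E[\xi_i\psi]\le\varepsilon\,\mathbb E_g|S|\le\varepsilon\sigma\sqrt{2k\log(2/\varepsilon)}=\Gamma.$$
Taking the supremum over $v$ proves both parts. ∎

### Proof of Theorem 4(b)

Use Section 4.2 with $n=\lfloor l/s\rfloor$. For large $C$, we have $n\ge C\log(1/\varepsilon)$.

**Step 1: reduction to $n$ bits.** Since $2^{-x}\le1-x/2$ on $[0,1]$, we have $\eta\ge1/(4s)\ge\delta$. Given $W$ and the other features, each feature equals 1 with probability $\eta$ or $1-\eta$. So Assumption 2 holds, and $K=2^{ns}\le2^l$.

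Let $B_j$ be the parity of the $sk$ features attached to $V_j$. Since $(1-2\eta)^s=1/2$, the vector $B$ is $V$ with coordinates flipped independently with probability $1/4$. Given $(B,Y)$, the features are uniform subject to these parities. Hence $f$ depends only on $B$, and
$$T=sk\sum_j\mathbb E\operatorname{Var}(f(B)\mid B_{-j})\ge\frac{3sk}{16}\sum_j\mathbb E\big(f(B)-f(B^{\oplus j})\big)^2.\tag{9}$$

**Step 2: the threshold.** Let $D$ be the number of flipped coordinates. Write $\beta_j=P(D=j)$ and $e(h)=\mathbb E\min\{1,3^{D-h}\}$. Let $h$ be the least integer with $e(h)\le\varepsilon$, and put $z=h-n/4$. Then $e(h)\ge e(h-1)/3>\varepsilon/3$.

For $0\le t\le1$, we have $\min\{1,3^x\}\le\exp(tx)$. Hoeffding's lemma with $t=4v/n$ therefore gives $e(n/4+v)\le\exp(-2v^2/n)$ for $0\le v\le n/4$. So $h\le n/3$ when $C$ is large.

Also $P(D\ge h)\le\varepsilon$. Slud's inequality, applied at $h'=\max\{h,\lceil n/4\rceil\}$, gives
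$$h'-n/4\ge\sqrt{3n/16}\;\Phi^{-1}(1-\varepsilon)\ge c_1\sqrt{n\log(1/\varepsilon)}$$
for an absolute $c_1>0$. For large $C$ this exceeds 2. Thus $h'=h$, and the same lower bound holds for $z$.

The ratio $\beta_{j+1}/\beta_j=(n-j)/(3(j+1))$ is at least $2/3$ for $j<h$. It is at most $1$ for $j\ge n/4$, and at most $1-4z/n$ for $j\ge h$. Summing two geometric series and using $z\le n/12$,
$$\frac\varepsilon3<e(h)\le\beta_h\Big(1+\frac n{4z}\Big)\le\frac{n\beta_h}{3z}.$$
Hence $\beta_{h-2}\ge\beta_h\ge\varepsilon z/n$.

**Step 3: the error.** Let $M=\lfloor(3/2)^n3^{-h}\rfloor$, which is at least 1 because $h\le n/3$. Put $\lambda=(3/2)^n3^{-h}/M\in[1,2)$. For codewords $v_1,\dots,v_M$ and Hamming distance $d$, we have $f=R/(1+R)$, where
$$R(b)=\frac{P(b\mid Y=1)}{P(b\mid Y=0)}=\lambda\sum_{a=1}^M3^{\,h-d(b,v_a)}.$$
Given $Y=1$, the drawn codeword ensures $R(B)\ge3^{h-D}$. For every list, the error is therefore
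$$2\,\mathbb E[Y(1-f)]=\mathbb E\big[(1+R)^{-1}\mid Y=1\big]\le e(h)\le\varepsilon.$$

**Step 4: the attribution.** Choose the codewords independently and uniformly. Condition on $Y=1$, on the drawn codeword and its index, and on a noise pattern with $D=h-2$. Let $j$ be one of the at least $2n/3$ unflipped coordinates.

The drawn codeword contributes $9\lambda$ to $R(B)$ and $3\lambda$ to $R(B^{\oplus j})$. Each other codeword contributes $1/M$ to $R(B^{\oplus j})$ in expectation. By Markov's inequality, they contribute at most 2 in total with probability at least $1/2$. On that event, $R(B)\ge9$ and $R(B^{\oplus j})\le8$, so
$$f(B)-f(B^{\oplus j})\ge\frac9{10}-\frac89=\frac1{90}.$$

Averaged over lists, the last sum in (9) is thus at least $n\beta_{h-2}/(6\cdot90^2)$. Some list therefore has
$$T\ge c_2\,sk\,\varepsilon\sqrt{n\log(1/\varepsilon)}$$
for an absolute $c_2>0$. Finally, $s\ge1/(8\delta)$ and $ns\ge l/2$ give $s\sqrt n\ge\frac14\sqrt{l/\delta}$. ∎

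### Proof of Theorem 4(c)

Use Section 4.3, first treating $B_1,\dots,B_{n+1}$ as the features. Let $P_0,P_1$ be their laws given $U=0,1$, and put $\omega=P_0P_1/(P_0+P_1)$. Then $P_0f=P_1(1-f)=\omega$, and the error is $\sum_b\omega(b)$.

**Step 1: the error.** Let $e_n$ be the error when only $B_1,\dots,B_n$ are used. We have $e_1=2\delta(1-\delta)>\varepsilon$ and $e_n\to0$. The two constant strings give $e_n\ge\delta^n$.

Choose $n\ge1$ with $e_{n+1}\le\varepsilon<e_n$. As $\eta$ moves from $1/2$ to $\delta$, the error moves continuously from $e_n$ to $e_{n+1}$, so some $\eta$ makes it exactly $\varepsilon$. Since $\delta^{n+1}\le\varepsilon$,
$$n\ge\frac{\log(1/\varepsilon)}{2\log(1/\delta)}.$$

**Step 2: the effects.** Let $j\le n$. By (6), the values of $\alpha_j$ at $U=0$ and $U=1$ differ by $1/\delta-1/(1-\delta)$ for every $b$. So (7) gives
$$\mathrm{AMIE}_j=\frac\varepsilon2\Big(\frac1\delta-\frac1{1-\delta}\Big)\ge\frac\varepsilon{3\delta}.$$

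Let $a_t=\sum_{b:\,b_j=t}\omega(b)f(b)$. Complementing $b$ preserves $\omega$ and turns $f$ into $1-f$. Hence $a_0+a_1=\varepsilon/2$ and, by exchangeability,
$$n(a_1-a_0)=\sum_b\omega(b)\big(f(b)-\tfrac12\big)\sum_{i\le n}(2b_i-1)\ge0.$$
Each term is non-negative because $\eta\ge\delta$, so $B_{n+1}$ cannot reverse a strict majority of the others. By (6), (8) and the symmetry between $U=0$ and $U=1$,
$$\mathbb E[\mathrm{MIE}_j^2]=(1-2\delta)\Big(\frac{a_1}\delta-\frac{a_0}{1-\delta}\Big)\ge\frac{\mathrm{AMIE}_j}4.$$

**Step 3: the blocks.** The Bayes model depends only on the block majorities, so its error is unchanged. Flipping one feature changes the probability given $U$ by a factor $2^{\pm1}$ if the majority stays, and by the noise odds of $B_j$ otherwise. Since $(1-\delta)/\delta\ge3$, Assumption 2 holds.

Write $k'=2r+1$. Given either value of $B_j$, a specified feature decides the majority of its block with probability
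$$\pi=\frac{\binom{2r}r}{\sum_{t\ge0}\binom{2r+1}{r+1+t}2^{-t}}\ge\frac{\binom{2r}r}{2\binom{2r+1}{r+1}}\ge\frac14.$$
This event is therefore independent of $B$. The feature's MIE equals that of $B_j$ on the event, and is zero otherwise.

Consequently, at least $nk'\ge k\log(1/\varepsilon)/(4\log(1/\delta))$ features have $\mathrm{AMIE}_i\ge\varepsilon/(12\delta)$ and $\mathbb E[\mathrm{MIE}_i^2]\ge\varepsilon/(48\delta)$. All have $\tau_i=0$, so both sums are at least $c\,\Gamma^2$. ∎

## Appendix C: Related work

### C.1 Model explanation and unobserved confounding

MIE, AMIE, activators, proxies and false linkages come from Cheng et al. [1], whose theorems concern whether an effect is zero. Ramos and Gamalo [6] show that non-causal proxies become statistically significant as samples and feature sets grow. Our results limit how many can have large effects in one joint model. The preprint [7] relates prediction error to error in predictive feature importance, whereas the target of Theorem 3 is causal.

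Chernozhukov et al. [8] is the closest work on confounding. Identity (7) is the inverse-propensity representation that they use, and they observe that a small residual variance limits the bias of one effect. Under Assumption 2, applying their bound to each feature gives a total squared error of order $m\varepsilon/\delta$. Theorem 3 removes $m$ and gives the optimal dependence on $\varepsilon$. Information-theoretic bounds for a single treatment appear in [9]. Joint control of many biases is available in linear and factor models [10, 11]. To our knowledge, the square-root law has no counterpart in this literature.

### C.2 Influence inequalities

For independent fair coins, Theorem 3(a) reduces, up to a constant, to the level-one inequality of Talagrand [12] and Chang [13]. Its last step is their standard argument. Our lemma adapts Finner's use of Hölder's inequality [14] to dependent features. Influence inequalities for dependent variables are also proved in [15], under bounded degree and rapid mixing. Our lemma needs only Assumption 2 and a bound on the in-degree.

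Theorem 1 is an information-theoretic analogue of Traxler's bound for formulas of bounded width [16]. Bounds of order $\sqrt{\log K}$ are known for the total influence of monotone decision trees with $K$ leaves [17], and for the Gaussian surface area of polytopes with $K$ facets (due to Nazarov, see [18]). The martingale step in Theorem 2 is modelled on [17]. Here no monotonicity or convexity is assumed, and the optimality of the Bayes model takes their place in (4).

Peters et al. [19] study how feature noise lowers the sensitivity of the optimal predictor. The construction in Section 4.2 uses Shannon's random coding argument, at the square-root scale familiar from channel dispersion [20].
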